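# The Exact Price of Sequential Decisions in Nash-Fair Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier rations a fixed divisible stock among $N$ agents who may request it any number of times. The supplier is judged by the Nash social welfare of the agents' totals. We determine exactly how much of the hindsight welfare an online policy can guarantee. Consider any forecast that bounds the sorted total demands from above and below, and any required degree of envy-freeness and proportionality. For every $N$ and every horizon longer than $N$, we give an explicit formula for the minimax regret and a policy that attains it. The policy grants each request as far as possible subject to a cap, for each $k$, on the product of the $k$ largest totals. It is deterministic and strategyproof, and randomized policies that know the joint demand distribution have no better worst-case guarantee. Without a forecast, the optimal competitive ratio over all $N$ is $e^{-e^{1-e}}\approx0.8358$. For independent agents with arbitrary demand processes, the same rule, tuned on one past horizon, has expected logarithmic regret at most $5\sqrt N$. This order is optimal even when the processes are known.

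## 1 Introduction

A warehouse that supplies stores, or a manufacturer that supplies dealers, sees the same customers many times before its stock is renewed. Each request must be answered at once, but fairness is judged by what each customer has received in total. Once all demands are known, maximizing Nash social welfare (NSW), the geometric mean of the totals, gives an efficient, envy-free and proportional allocation.

Hassanzadeh et al. [2023] formulated the sequential problem with returning agents as a Markov decision process (MDP). Their heuristic, SAFFE-D, replaces future demands by their means, subtracts a tuned multiple of the standard deviation, and re-solves the offline problem. They bound its distance from the hindsight allocation by a quantity that grows as $T^{3/2}$ in the horizon $T$. Their work leaves three basic questions open. How much Nash welfare must a sequential supplier lose? How should an uncertain demand be discounted? Can agents be given a reason to report truthfully?

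Returning agents make these questions hard. The state includes the holdings of all $N$ agents, and an agent who has asked for little may still turn out to have the largest demand. Our solution places limits on the *welfare* that each group of agents may accumulate. These limits form a polymatroid, so a greedy policy reaches the same welfare however the requests are split and ordered. The dynamic problem then reduces to choosing $N$ numbers, which we do optimally.

**Contributions.** Our main result, Theorem 1, gives the exact minimax regret for every interval forecast of the sorted demands. It also gives the exact cost of approximate envy-freeness and proportionality, when these must hold even if the forecast is wrong. The optimal policy discounts demands by an explicit formula with no tuning parameter. We then obtain three further results.

- Without a forecast, the optimal competitive ratio is $e^{-e^{1-e}}$, and its trade-off with individual fairness has a closed form (Theorem 2).
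- For independent agents, the worst-case expected regret of the optimal MDP policy is $\Theta(\sqrt N)$. One past horizon suffices to attain this order, with no assumptions on moments or on dependence over time (Theorem 3).
- All these policies are strategyproof (Theorem 4).

## 2 Problem Formulation

A supplier has a budget $B>0$. At each step $t=1,\dots,T$, agent $i\in\{1,\dots,N\}$ requests $X_i^t\ge0$, and the supplier irrevocably grants $A_i^t\in[0,X_i^t]$. Unmet demand is lost. The grants must sum to at most $B$. As in Hassanzadeh et al. [2023], every agent makes at least one positive request, and her utility is her total $A_i=\sum_tA_i^t$. Nobody can receive more than $B$, so we define her total demand as

$$X_i=\min\Big\{B,\ \sum_tX_i^t\Big\}.$$

The hindsight value and the regret are

$$V(X)=\max\Big\{\sum_i\log z_i:\ 0<z_i\le X_i,\ \sum_iz_i\le B\Big\},\qquad \mathrm{Reg}=V(X)-\sum_i\log A_i .$$

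The ratio of online NSW to hindsight NSW is therefore $e^{-\mathrm{Reg}/N}$.

**Notation.** We write $x_{(1)}\ge\dots\ge x_{(N)}$ for the sorted entries of $x$. Logarithms are natural, $z^+=\max\{z,0\}$, and $\log^+z=\log\max\{z,1\}$. Empty products equal one.

### 2.1 Individual Fairness

Fix $\alpha,\beta\in[0,1]$ and $\delta\ge0$, and put

$$\psi(z)=\max\{\beta B/N,\ \alpha z-\delta\}.$$

A policy is *$\psi$-fair* if, on every demand sequence and with probability one,

$$A_i\ge\min\big\{X_i,\ \psi(\max\nolimits_jA_j)\big\}\quad\text{for all }i .$$

Thus an agent who is not fully served receives at least a fraction $\beta$ of an equal share. She also receives at least $\alpha A_j-\delta$ for every $j$. Taking $\beta=1$ requires proportionality of totals, and taking $(\alpha,\delta)=(1,0)$ requires envy-freeness of totals. Taking $\alpha=\beta=0$ gives $\psi\equiv0$, which imposes nothing.

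### 2.2 Forecasts

A *forecast* is a pair of nonincreasing vectors $L,H$ with $0\le L_k\le H_k\le B$ and $H_N>0$. A demand sequence *conforms* to it if

$$L_k\le X_{(k)}\le H_k\quad\text{for all }k .$$

A forecast is thus a confidence band for the empirical distribution of total demands. It says nothing about timing. The choice $L_k=0$, $H_k=B$ for all $k$ means that there is no forecast.

## 3 Offline (Hindsight) Setting

For $x\in[0,B]^N$, let the water level $\mu$ solve $\sum_j\min\{x_j,\mu\}=B$ if $\sum_jx_j>B$, and let $\mu=\infty$ otherwise. The hindsight allocation is $\min\{x_j,\mu\}$. Define the *shortage*

$$\Lambda(x)=\sum_j\log^+(x_j/\mu),$$

so that $V(x)=\sum_j\log x_j-\Lambda(x)$ for positive $x$.

We move from the low forecast to the high forecast one rank at a time:

$$Z^k=(H_1,\dots,H_k,L_{k+1},\dots,L_N),\qquad k=0,\dots,N.$$

The *discounted demand* of rank $k$ is its upper bound, reduced according to the shortage that this step adds:

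$$\gamma_k=H_k\,e^{-(\Lambda(Z^k)-\Lambda(Z^{k-1}))}. \tag{1}$$

We also put

$$v_k=\sum_{j\le k}\log H_j-\Lambda(Z^k)=\sum_{j\le k}\log\gamma_j-\Lambda(L). \tag{2}$$

**Lemma 1 (Discounted demands).** *We have $B\ge\gamma_1\ge\dots\ge\gamma_N>0$. Moreover, for every conforming sequence and every $k$,*

$$\sum_{j\le k}\log X_{(j)}-\Lambda(X)\le v_k .$$

The proof is in Appendix A.

## 4 Sequential Setting: Product Caps

### 4.1 PROCAP Algorithm

A *profile* is a vector $g_1\ge\dots\ge g_N>0$ with $\sum_kg_k\le B$. Put $P_k=g_1\cdots g_k$. The product-cap algorithm, PROCAP, grants as much as it can while maintaining

$$\prod_{i\in S}A_i\le P_{|S|}\quad\text{for every set }S\text{ of agents}. \tag{3}$$

**Algorithm 1: PROCAP with profile $g$**

1. Start with holdings $A_i=0$ for all $i$.
2. For $t=1,\dots,T$, and within each step for $i=1,\dots,N$:
   - Compute the cap $C_i=\min_{S\ni i}\,P_{|S|}\big/\prod_{j\in S\setminus\{i\}}A_j$, where division by zero gives $\infty$.
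   - Grant $A_i^t=\min\{X_i^t,\ C_i-A_i\}$ and add it to $A_i$.

Among sets of a given size, the minimum is attained by the largest other holdings. With a sorted list, each request therefore takes $O(N)$ arithmetic operations.

**Lemma 2 (Outcome of PROCAP).** *For every profile and every demand sequence:*

*(a) $\sum_iA_i\le B$;*

*(b) $\min\{X_i,g_N\}\le A_i\le g_1$ for all $i$;*

*(c) the regret is*

$$\mathrm{Reg}=\max_{0\le k\le N}\ \sum_{j\le k}\log\frac{X_{(j)}}{g_j}\;-\;\Lambda(X).$$

The proof is in Appendix B. By part (c), the regret depends on the demands only through their sorted totals.

### 4.2 PROCAP-Discounted Algorithm

Given a forecast and $\psi$, compute $\gamma$ from (1). This takes $N+1$ water-filling computations. Define

$$G(z)=\sum_k\max\big\{\psi(z),\ \min\{\gamma_k,z\}\big\}.$$

The function $G$ is continuous and nondecreasing, and $G(B/N)\le B$. Let $\theta$ be the largest $z\in[B/N,B]$ with $G(z)\le B$. *PROCAP-D* is Algorithm 1 with

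$$g_k=\max\big\{\psi(\theta),\ \min\{\gamma_k,\theta\}\big\}. \tag{4}$$

This is a profile by Lemma 1. When $\psi\equiv0$, it is the water-filling allocation for the discounted demands.

For example, take two agents, no forecast and $\psi\equiv0$. Then $\gamma=(B,B/4)$ and $g=(3B/4,B/4)$. The policy keeps each total at most $3B/4$ and their product at most $3B^2/16$.

## 5 On the Optimality of PROCAP-D

**Theorem 1 (Exact minimax regret).** *Fix $N$, $B$, a forecast $(L,H)$ and $\psi$. Let*

$$R^\star=\sum_{k=1}^N\log^+\frac{\gamma_k}{\theta}\;-\;\Lambda(L).$$

*(a) For every $T$, PROCAP-D is feasible and $\psi$-fair, and its regret is at most $R^\star$ on every conforming sequence.*

*(b) Let $T\ge N+1$ and $\eta>0$. There is a distribution over conforming sequences under which every $\psi$-fair policy has expected regret at least $R^\star-\eta$. This includes randomized policies that know the distribution.*

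*If $\psi\equiv0$, then $R^\star=\Lambda(\gamma)-\Lambda(L)$, and (b) holds already for $T=N$ with one request per agent.*

*Proof.* Feasibility is Lemma 2(a). Since $\theta\ge B/N$, we have $\psi(\theta)\le\theta$, and so $\psi(\theta)\le g_N\le g_1\le\theta$. Lemma 2(b) then gives $\psi$-fairness. On a conforming sequence, Lemma 2(c), Lemma 1 and (2) give

$$\mathrm{Reg}\le\max_k\Big\{v_k-\sum_{j\le k}\log g_j\Big\}=\max_k\sum_{j\le k}\log\frac{\gamma_j}{g_j}-\Lambda(L)\le R^\star,$$

because $g_j\ge\min\{\gamma_j,\theta\}$. This proves (a).

Part (b) is proved in Appendix C. The agents arrive with demands $H_1,H_2,\dots$, and after a random number of arrivals the demands switch to their lower bounds. We show that regret below $R^\star$ at every switching time would require a budget larger than $B$. ∎

When $\psi\equiv0$, the upper bound allows any pattern of visits, while the lower bound uses single visits in a known order. Returning agents therefore do not increase the minimax regret at all.

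**Remark 1 (Intervals for named agents).** Suppose each agent has her own interval $X_i\in[L_i,H_i]$, and the agents can be numbered so that both endpoints are nonincreasing. Such demands conform to $(L,H)$, and the sequences of Appendix C lie in the agents' intervals. Hence $R^\star$ is again the exact value. This covers intervals of the form mean $\pm\,\lambda\cdot$(standard deviation), truncated to $[0,B]$, when the standard deviations are equal or proportional to the means.

## 6 Further Guarantees

### 6.1 No Forecast

Without a forecast, $\Lambda(Z^k)=k\log k$ and $\gamma_k=B(k-1)^{k-1}/k^k$, where $0^0=1$. For $\psi\equiv0$, Theorem 1 gives the optimal NSW ratios $\sqrt3/2\approx0.8660$ for $N=2$ and $(65/108)^{1/3}\approx0.8443$ for $N=3$. The worst case over $N$ is as follows.

**Theorem 2 (Optimal competitive ratio).** *Suppose there is no forecast and $\delta=0$. With $\log0=-\infty$, put*

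$$b=\max\Big\{\frac1e,\ \beta,\ 1+\frac{\log\alpha}{e}\Big\},\qquad \rho=\frac{e^{-1-e(1-b)}}{b}.$$

*Then $R^\star\le\rho N$ for every $N$, and $R^\star/N\to\rho$ as $N\to\infty$. Hence the optimal NSW ratio of $\psi$-fair policies, over all $N$ and $T$, is $e^{-\rho}$. For unconstrained policies it is $e^{-e^{1-e}}$.*

*Proof.* After scaling, $\gamma$ converges to the curve $1/(es)$ on $(0,1]$. Appendix D solves (4) for this curve and compares the solution with finite $N$. ∎

| Requirement | Optimal NSW ratio |
|---|---|
| None | 0.8358 |
| $\beta=1/e$ and $\alpha=e^{1-e}$ | 0.8358 |
| Half of an equal share, $\beta=1/2$ | 0.8278 |
| Envy by at most a factor of two, $\alpha=1/2$ | 0.7812 |
| Exact proportionality or envy-freeness | 0.6922 |

### 6.2 Independent Agents and One Past Horizon

The hard distribution in Theorem 1 correlates the agents. Suppose now that the agents are independent, while each agent's requests may depend on her own history in any way. Different agents may follow different processes. The supplier knows only the totals $Y_1,\dots,Y_N$, truncated at $B$, from one independent past horizon.

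Set $d=\sqrt{2N}$ and $q=d/(d+1)$, and let $\nu$ solve

$$\sum_i\min\{Y_i,\nu\}+d\nu=B .$$

*PROCAP-S* is Algorithm 1 whose profile consists of the $N$ largest numbers in the list

$$\min\{Y_1,\nu\},\ \dots,\ \min\{Y_N,\nu\},\qquad \nu q,\ \nu q^2,\ \nu q^3,\ \dots \tag{5}$$

The whole list sums to $B$. Its geometric part is a reserve for unexpected demands of every size.

**Theorem 3 (Independent agents).**

*(a) For every $N$, $T$, $B$ and all independent demand processes, PROCAP-S satisfies $\mathbb E[\mathrm{Reg}]\le(2+2\sqrt2)\sqrt N$.*

*(b) For all large $N$, there are independent demand processes with $T=2$ under which every policy has $\mathbb E[\mathrm{Reg}]\ge\sqrt N/500$, even if it knows the processes.*

*Proof.* Appendix E bounds the regret by the discrepancy between the empirical distributions of $X$ and $Y$. It then bounds that discrepancy using random walks, and constructs the hard instance. ∎

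By Jensen's inequality, the expected NSW ratio of PROCAP-S is at least $e^{-5/\sqrt N}$. The hindsight value bounds the MDP value from above, so PROCAP-S is also within $5\sqrt N$ of the optimal MDP policy in expected log-NSW.

**Remark 2 (Comparison with SAFFE-D).** No fixed discount $\lambda$ gives SAFFE-D such a guarantee. Let $k=\lceil N/e\rceil$ agents request $B$ at step 1. At step 2, let each other agent request $B/\varepsilon$ with probability $\varepsilon$, and $\varepsilon$ otherwise. If $\lambda>0$ and $\varepsilon$ is small, the discounted future demand is zero. The whole budget is then spent at step 1, and the NSW is zero. If $\lambda=0$, each early agent receives $B/N$, and the expected regret tends to $k\log(N/k)\sim N/e$ as $\varepsilon\to0$.

### 6.3 Strategic Agents

An agent with true demands $X_i^t$ may submit other requests. Her utility is then $\sum_t\min\{A_i^t,X_i^t\}$.

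**Theorem 4 (Strategyproofness).** *Fix a profile and the request sequences of all agents other than $i$. Under PROCAP, truthful requests maximize the utility of agent $i$ over the horizon.*

*Proof.* Appendix F shows that she faces a sequence of caps on her cumulative allocation which her own reports cannot change. ∎

**Remark 3 (Weights).** Suppose agent $i$ has a positive integer weight $w_i$. Replace her by $w_i$ copies that each request $X_i^t/w_i$, and give her the sum of their grants. By concavity of the logarithm, the weighted regret is at most the regret among the copies. So the ratio $e^{-e^{1-e}}$ also holds for weighted NSW.

## 7 Related Work

Sequential rationing with one visit per agent has been studied for the minimum fill rate by Lien et al. [2014] and, with correlated demands, by Manshadi et al. [2023]. Sinclair et al. [2020] measure the distance to the hindsight Nash allocation. Sinclair et al. [2021] determine the trade-off between envy and waste for independent arrivals, up to constants and logarithmic factors. Dütting et al. [2026] and Halpern et al. [2026] prove prophet inequalities for fair objectives. In the model of Dütting et al., utilities are linear and uncapped, so equal division is optimal for ex-post Nash welfare. Demand caps are what make our problem nontrivial.

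In another line of work, the supply arrives online [Banerjee et al., 2022; Balseiro and Xia, 2022; Yang et al., 2026]. In that setting, Banerjee et al. [2026] use majorization to show that water-filling is exactly minimax optimal, with NSW ratio $(N!)^{-1/N}$. Their polymatroids are inputs that describe feasible deliveries. Ours is chosen by the supplier and constrains log-utilities.

Our model comes from Hassanzadeh et al. [2023]. The closest methods come from robust revenue management. Ball and Queyranne [2009] derive optimal booking limits without forecasts, Lan et al. [2008] do so with interval forecasts, and Golrezaei et al. [2026] treat unreliable advice. Our chain $Z^0,\dots,Z^N$ is patterned on the extreme scenarios of Lan et al. In those papers every unit has a fixed fare, whereas here its value depends on earlier grants to the same agent.

The tight-set argument in Appendix B is the standard one for polymatroids [Edmonds, 1970], and Lemma 4 is a classical majorization inequality [Marshall et al., 2011]. Using the order statistics of one sample, with a square-root safety margin and a random-walk analysis, goes back to Azar et al. [2014]. To our knowledge, the product-cap policy and the minimax values obtained here are new.

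## 8 Conclusions

We have solved the minimax version of sequential Nash-fair allocation with returning agents, for every forecast band and every level of individual fairness. With a different profile, the same strategyproof rule attains the optimal order of regret for independent agents.

These are worst-case guarantees. PROCAP ignores information about timing, and it may leave stock unused on sequences where another policy would do better. When one agent's interval lies strictly inside another's, sorting the endpoints preserves the upper bound but need not be optimal. The exact values for such intervals, for horizons shorter than Theorem 1 requires, and for several resources remain open.

---

# Supplementary Materials

## A Detailed Proof of Lemma 1

For $x,p\ge0$, define

$$c(x,p)=\int_0^x\min\{p,1/u\}\,du=\min\{px,1\}+\log^+(px).$$

Both $c(x,p)$ and $\log x-c(x,p)$ are nondecreasing in $x$.

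**Lemma 3 (Dual formula).** *For $x\in[0,B]^N$,*

$$\Lambda(x)=\max_{p\ge0}\Big\{\sum_jc(x_j,p)-pB\Big\},$$

*and the maximum is attained at some $p\le N/B$. Consequently, $\Lambda$ is nondecreasing and $(N/B)$-Lipschitz in each coordinate.*

*Proof.* Zero coordinates contribute nothing, so we omit them. For $0<z_j\le x_j$,

$$pz_j+\log\frac{x_j}{z_j}=\int_0^{z_j}p\,du+\int_{z_j}^{x_j}\frac{du}{u}\ge c(x_j,p),$$

with equality at $z_j=\min\{x_j,1/p\}$. Hence every feasible $z$ and every $p\ge0$ satisfy

$$\sum_j\log(x_j/z_j)\ge\sum_jc(x_j,p)-pB .$$

Equality holds for $z_j=\min\{x_j,\mu\}$ and $p=1/\mu\le N/B$. This proves the formula, and also the optimality of water-filling. The last claim holds because $c(\cdot,p)$ is nondecreasing and $p$-Lipschitz. ∎

*Proof of Lemma 1.* Put

$$F_k(x,p)=pB+\sum_{j\le k}\big(\log x_j-c(x_j,p)\big)-\sum_{j>k}c(x_j,p).$$

By Lemma 3, $\sum_{j\le k}\log x_j-\Lambda(x)=\min_pF_k(x,p)$. In particular, $v_k=\min_pF_k(Z^k,p)$.

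The function $F_k$ is nondecreasing in $x_j$ for $j\le k$ and nonincreasing in $x_j$ for $j>k$. So $F_k(x,p)\le F_k(Z^k,p)$ whenever $L\le x\le H$. Taking $x$ to be the sorted demands and minimizing over $p$ proves the second claim.

For fixed $p$,

$$F_k(Z^k,p)-F_{k-1}(Z^{k-1},p)=\big(\log H_k-c(H_k,p)\big)+c(L_k,p).$$

This is nonincreasing in $k$, because $H$ and $L$ are. Thus $(v_k)$ is a pointwise minimum of concave sequences, and is itself concave. Its increments are $\log\gamma_k$, so $\gamma$ is nonincreasing. Finally, $\gamma_1\le H_1\le B$ because $\Lambda$ is nondecreasing. ∎

## B Detailed Proof of Lemma 2

**Lemma 4 (Products control sums).** *Let $u_1\ge\dots\ge u_n>0$ and $w_1,\dots,w_n>0$ satisfy $\prod_{j\le k}u_j\le\prod_{j\le k}w_j$ for all $k$. Then, for every $b\ge0$,*

$$\sum_j\max\{b,u_j\}\le\sum_j\max\{b,w_j\}.$$

*Proof.* The function $\Phi(s)=\max\{b,e^s\}$ is convex and nondecreasing. Let $s_j$ be its right derivative at $\log u_j$, and put $s_{n+1}=0$. Then $s_1\ge\dots\ge s_{n+1}$, and

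$$\sum_j\big(\Phi(\log w_j)-\Phi(\log u_j)\big)\ge\sum_js_j\log\frac{w_j}{u_j}=\sum_k(s_k-s_{k+1})\sum_{j\le k}\log\frac{w_j}{u_j}\ge0 .\qquad∎$$

*Proof of Lemma 2.* The zero vector satisfies (3). The cap $C_i$ is the largest holding of agent $i$ that is compatible with (3) and with the other holdings. So all grants are nonnegative, and (3) holds throughout.

(a) Apply Lemma 4 with $b=0$ to the sorted positive holdings and the corresponding initial entries of $g$. This gives $\sum_iA_i\le\sum_kg_k\le B$.

(b) Constraint (3) for singletons gives $A_i\le g_1$. Call a set *tight* if (3) holds for it with equality. Holdings never decrease, so a tight set stays tight and its members receive nothing more. If a request of agent $i$ is cut, her holding reaches $C_i$, and she then belongs to a tight set $S$. In that case

$$A_i=\frac{P_{|S|}}{\prod_{j\in S\setminus\{i\}}A_j}\ge\frac{P_{|S|}}{P_{|S|-1}}=g_{|S|}\ge g_N .$$

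If none of her requests is cut, then $A_i=X_i$.

(c) The sequence $\log P_k$ is concave, because $g$ is nonincreasing. For tight sets $S$ and $S'$, it follows that

$$\prod_{S\cup S'}A_i\ \prod_{S\cap S'}A_i=P_{|S|}P_{|S'|}\ge P_{|S\cup S'|}P_{|S\cap S'|}.$$

Together with (3), this shows that $S\cup S'$ is tight.

At the end of the horizon, let $S$ be the union of all tight sets, possibly empty, and let $k=|S|$. Then $S$ is tight, and every agent outside it has been fully served. Therefore

$$\prod_iA_i=P_k\prod_{i\notin S}X_i\ge P_k\prod_{j>k}X_{(j)} .$$

Conversely, for any $k$, apply (3) to the $k$ agents with the largest demands, and apply $A_i\le X_i$ to the rest. This gives $\prod_iA_i\le P_k\prod_{j>k}X_{(j)}$. Hence

$$\prod_iA_i=\min_{0\le k\le N}P_k\prod_{j>k}X_{(j)} .$$

Subtracting the logarithm of this from $V(X)=\sum_j\log X_{(j)}-\Lambda(X)$ proves (c). ∎

## C Detailed Proof of Theorem 1(b)

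Define

$$\mathcal K=\Big\{a\in[0,B]^N:\ \sum_j\max\{a_j,\ \psi(\max\nolimits_ia_i)\}\le B\Big\},\qquad r_k(a)=v_k-\sum_{j\le k}\log a_j .$$

The set $\mathcal K$ is convex, since $\psi$ is convex and nondecreasing. It contains $(B/N,\dots,B/N)$. Each $r_k$ is convex, with the value $+\infty$ allowed.

**Lemma 5.** *Every $a\in\mathcal K$ satisfies $\max_{0\le k\le N}r_k(a)\ge R^\star$.*

*Proof.* If $\theta\ge\gamma_1$, then $R^\star=-\Lambda(L)=r_0(a)$. So assume $\theta<\gamma_1$, and suppose for a contradiction that $r_k(a)<R^\star$ for all $k$. Then $a$ is positive. By continuity, there is $\theta'\in(\theta,\gamma_1)$ with

$$r_k(a)\le\sum_j\log^+(\gamma_j/\theta')-\Lambda(L)\quad\text{for all }k. \tag{6}$$

Put $u_j=\min\{\gamma_j,\theta'\}$, and let $m\ge1$ be the number of indices with $\gamma_j>\theta'$. By Lemma 1, these are the first $m$ indices. For $k\ge m$, (2) and (6) give

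$$\prod_{j\le k}a_{(j)}\ge\prod_{j\le k}a_j\ge\prod_{j\le k}u_j .$$

In particular, the geometric mean of $a_{(1)},\dots,a_{(m)}$ is at least $\theta'$. The same then holds for $a_{(1)},\dots,a_{(k)}$ whenever $1\le k<m$. Hence $\prod_{j\le k}a_{(j)}\ge\prod_{j\le k}u_j$ for every $k$, and $a_{(1)}\ge\theta'$.

Lemma 4 with $b=\psi(\theta')$ now gives

$$G(\theta')=\sum_j\max\{\psi(\theta'),u_j\}\le\sum_j\max\{\psi(\theta'),a_j\}\le\sum_j\max\{\psi(a_{(1)}),a_j\}\le B .$$

Since $\theta<\theta'<\gamma_1\le B$, this contradicts the choice of $\theta$. ∎

**The distribution.** Consider the following two subsets of $\mathbb R^{N+1}$:

$$\{s:\ \text{some positive }a\in\mathcal K\text{ has }r_k(a)\le s_k\text{ for all }k\},\qquad\{s:\ s_k<R^\star\text{ for all }k\}.$$

They are convex, and they are disjoint by Lemma 5. A separating hyperplane has a nonnegative normal, because the second set is unbounded below in every coordinate. Normalizing it gives a probability vector $(\pi_0,\dots,\pi_N)$ with

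$$\sum_{k:\,\pi_k>0}\pi_kr_k(a)\ge R^\star \tag{7}$$

for all positive $a\in\mathcal K$. Taking limits along the segment from $(B/N,\dots,B/N)$ extends (7) to all of $\mathcal K$.

Fix $0<\varepsilon\le\min\{H_N,\ \eta B/N^2\}$. In *scenario $k$*, agent $j$ makes a single request, at step $j$. She requests $H_j$ if $j\le k$, and $\max\{L_j,\varepsilon\}$ otherwise. These demands are nonincreasing in $j$ and conform to the forecast. We draw scenario $k$ with probability $\pi_k$.

**The regret.** Take any $\psi$-fair policy and condition on its internal randomness. Let $a_j$ be its grant to agent $j$ in scenario $N$.

We claim that $a\in\mathcal K$ almost surely. If $\psi\equiv0$, this is the budget constraint. In general, extend scenario $N$ by letting every agent request $B$ at step $N+1$. Holdings cannot decrease and $\psi(B)\le B$. Fairness therefore forces the final total of each agent $j$ to be at least $\max\{a_j,\psi(\max_ia_i)\}$. These totals sum to at most $B$, which proves the claim.

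Scenario $k$ agrees with scenario $N$ for the first $k$ steps. So in scenario $k$, each agent $j\le k$ receives exactly $a_j$, and each later agent receives at most her demand. Let $x$ be the demand vector of this scenario. It differs from $Z^k$ by at most $\varepsilon$ in each coordinate. By the Lipschitz bound of Lemma 3,

$$\mathrm{Reg}\ge\sum_{j\le k}\log\frac{H_j}{a_j}-\Lambda(x)\ge r_k(a)-\frac{N^2\varepsilon}{B}\ge r_k(a)-\eta .$$

Averaging over $k$ with (7), and then over the policy's randomness, proves (b).

Finally, suppose $\psi\equiv0$. If $\sum_k\gamma_k>B$, then $\theta$ is the water level of $\gamma$. Otherwise $\theta=B\ge\gamma_1$. In both cases $\sum_k\log^+(\gamma_k/\theta)=\Lambda(\gamma)$. ∎

The same bound holds if a randomized policy is judged by its expected NSW. Indeed, $\mathbb E[a]\in\mathcal K$ and the geometric mean is concave. Lemma 5 applied to $\mathbb E[a]$ therefore gives a scenario in which the expected NSW ratio is at most $e^{-(R^\star-\eta)/N}$.

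## D Detailed Proof of Theorem 2

Rescale so that $B=N$. Then $\psi(z)=\max\{\beta,\alpha z\}$, $\Lambda(L)=0$, and

$$v_k=k\log\frac Nk=N\int_0^{k/N}\log\frac1{es}\,ds .$$

So $\gamma_k$ is the geometric mean of $1/(es)$ over the interval $I_k=((k-1)/N,\,k/N]$.

**The limiting profile.** Put $\bar\theta=be^{e(1-b)}$, so that $\rho=1/(e\bar\theta)$. As a function of $b\in[1/e,1]$, $\bar\theta$ is nonincreasing and equals one at $b=1$. Hence $\bar\theta\ge1\ge b$.

The inequality $\alpha\bar\theta\le b$ is equivalent to $b\ge1+(\log\alpha)/e$, and the same holds for equality. Thus $b=\max\{1/e,\psi(\bar\theta)\}$. For $s\in(0,1]$, define

$$\bar g(s)=\max\Big\{\psi(\bar\theta),\ \min\Big\{\frac1{es},\bar\theta\Big\}\Big\}=\max\Big\{b,\ \min\Big\{\frac1{es},\bar\theta\Big\}\Big\}.$$

The two expressions agree because the inner minimum is at least $1/e$. Splitting the integral at $1/(e\bar\theta)$ and $1/(eb)$ gives

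$$\int_0^1\bar g=\frac1e+\frac1e\log\frac{\bar\theta}{b}+\Big(b-\frac1e\Big)=1 .$$

**Upper bound.** Let $a_k$ be the geometric mean of $\bar g$ over $I_k$. Jensen's inequality gives $\sum_ka_k\le N$. Also $\psi(\bar\theta)\le a_k\le\bar\theta$, so $a\in\mathcal K$. By Lemma 5,

$$R^\star\le\max_kr_k(a)=\max_kN\int_0^{k/N}\log\frac{1}{es\,\bar g(s)}\,ds\le N\int_0^1\log^+\frac1{es\bar\theta}\,ds=\rho N .$$

**Limit.** The step function equal to $\gamma_k$ on $I_k$ converges pointwise to $1/(es)$. Fix $\theta'>\bar\theta$. By bounded convergence,

$$\frac{G(\theta')}N\to\int_0^1\max\Big\{\psi(\theta'),\ \min\Big\{\frac1{es},\theta'\Big\}\Big\}\,ds>1 .$$

The inequality is strict because the integrand is at least $\bar g$, and exceeds it near zero. So $\theta<\theta'$ for large $N$. Fatou's lemma gives

$$\liminf_N\frac{R^\star}N\ge\int_0^1\log^+\frac1{es\theta'}\,ds=\frac1{e\theta'} .$$

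Letting $\theta'\downarrow\bar\theta$ shows that $R^\star/N\to\rho$. Theorem 1 turns this into the stated ratio. For $\alpha=\beta=0$, we have $b=1/e$ and $\rho=e^{1-e}$. ∎

## E Detailed Proof of Theorem 3

For a vector $x$, let $n_x(\ell)=|\{j:x_j>\ell\}|$. Define the nonnegative integers

$$D^+=\max_{\ell\ge0}\big(n_X(\ell)-n_Y(\ell)\big),\qquad D^-=\max_{\ell\ge0}\big(n_Y(\ell)-n_X(\ell)\big).$$

**Lemma 6 (Forecast errors).** *For every $Y\in(0,B]^N$ and every demand sequence, PROCAP-S satisfies*

$$\mathrm{Reg}\le d+D^-+\frac{D^+(D^++1)}{2d}.$$

*Proof.* Let $k$ attain the maximum in Lemma 2(c). Lemma 3 with $p=1/\nu$ gives

$$\Lambda(X)\ge\sum_j\Big(\frac{\min\{X_j,\nu\}}\nu+\log^+\frac{X_j}\nu\Big)-\frac B\nu .$$

Therefore

$$\mathrm{Reg}\le\frac{B-\sum_j\min\{X_j,\nu\}}{\nu}+\sum_{j\le k}\log\frac{\min\{X_{(j)},\nu\}}{g_j}.$$

By the definition of $\nu$, the first term equals $d+\frac1\nu\int_0^\nu(n_Y-n_X)\,d\ell$. This is at most $d+D^-$.

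Since $g_j\le\nu$ for all $j$, the second term equals

$$\int_0^\nu\big(\min\{k,n_X(\ell)\}-\min\{k,n_g(\ell)\}\big)\frac{d\ell}{\ell}.$$

For $0<\ell<\nu$, construction (5) gives $n_g(\ell)=\min\{N,\ n_Y(\ell)+m(\ell)\}$, where $m(\ell)=|\{j\ge1:\nu q^j>\ell\}|$. The difference inside the integral is thus at most

$$(D^+-m(\ell))^+=\sum_{j=1}^{D^+}\mathbf 1\{\ell\ge\nu q^j\}.$$

So the second term is at most $\sum_{j=1}^{D^+}j\log(1/q)$. Finally, $\log(1/q)\le1/d$. ∎

**Proof of part (a).** Condition on all the values $\bar x_i=\max\{X_i,Y_i\}$ and $\underline x_i=\min\{X_i,Y_i\}$. The pairs $(X_i,Y_i)$ are independent, and each is exchangeable. So there are independent uniform signs $\sigma_i$ with

$$n_X(\ell)-n_Y(\ell)=\sum_i\sigma_i\mathbf 1\{\bar x_i>\ell\}+\sum_i(-\sigma_i)\mathbf 1\{\underline x_i>\ell\}.$$

Order the first sum by decreasing $\bar x_i$ and the second by decreasing $\underline x_i$. Each is then a partial sum of a simple random walk with $N$ steps. Hence $D^+\le M_1+M_2$, where $M_1$ and $M_2$ are each distributed as the running maximum $M$ of such a walk. We do not need them to be independent.

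Let $W$ be the endpoint of the walk. The reflection principle gives $\Pr(M=j)=\Pr(W=j)+\Pr(W=-j-1)$ for $j\ge0$. The quantity $w(w+1)$ is unchanged when $w$ is replaced by $-w-1$, so

$$\mathbb E[M(M+1)]=\mathbb E[W(W+1)]=N .$$

It follows that $\mathbb E[D^+]\le2\sqrt N$, and that

$$\mathbb E[D^+(D^++1)]\le\mathbb E[2M_1^2+2M_2^2+M_1+M_2]\le4N .$$

By symmetry, $\mathbb E[D^-]\le2\sqrt N$. Lemma 6 now gives

$$\mathbb E[\mathrm{Reg}]\le d+2\sqrt N+2N/d=(2+2\sqrt2)\sqrt N .\qquad∎$$

**Proof of part (b).** Let $k=\lceil\sqrt N\rceil$, $n=N-k$ and $B=2n+5k$. At step 1, $k$ early agents each request $B$. At step 2, the other $n$ agents independently request $1$ or $3$ with equal probability. Write their total demand as $2n+W$.

If $|W|\le2k$, the water level is $\mu=5-W/k\in[3,7]$, and the hindsight allocation $z$ uses the whole budget. Since $\sum_iA_i\le\sum_iz_i$,

$$\mathrm{Reg}\ge\sum_i\Big[\Big(\log z_i-\frac{z_i}\mu\Big)-\Big(\log A_i-\frac{A_i}\mu\Big)\Big].$$

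Every summand is nonnegative, because $z_i$ maximizes $\log z-z/\mu$ over $(0,X_i]$. For an early agent, the summand equals $h(A_i/\mu)$, where $h(s)=s-1-\log s$. Her grant $A_i$ is independent of $W$.

- If $A_i\ge5$ and $k\le W\le2k$, her summand is at least $h(5/4)>0.026$.
- If $A_i<5$ and $-2k\le W\le-k$, her summand is at least $h(5/6)>0.015$.

By the central limit theorem, each of these ranges of $W$ has probability greater than $0.135$ for large $N$. Regret is always nonnegative, so

$$\mathbb E[\mathrm{Reg}]\ge0.135\cdot0.015\,k\ge\sqrt N/500 .\qquad∎$$

## F Detailed Proof of Theorem 4

In the *reference run*, agent $i$ requests nothing. Let $\kappa_t$ be her cap $C_i$ at her turn in step $t$ of that run.

We claim that in every run, if she holds $a$ at her turn in step $t$ and requests $r$, she receives

$$\min\{r,\ (\kappa_t-a)^+\}. \tag{8}$$

Her cap depends only on the other agents' holdings. So (8) holds as long as those holdings agree with the reference run.

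Consider the first grant to an agent $j\ne i$ that differs between the two runs. Sets containing $i$ impose no constraint on $j$ in the reference run, and all other sets impose the same constraints in both runs. The actual grant is therefore the smaller one, and after it some set $S$ containing both $i$ and $j$ is tight. From then on, agent $i$ receives nothing and holds

$$a=P_{|S|}\Big/\prod_{l\in S\setminus\{i\}}A_l .$$

In the reference run, the members of $S\setminus\{i\}$ hold at least these amounts, both at that moment and later. So $\kappa_t\le a$ at all her later turns, and (8) remains true.

Let $U_t$ be her true utility after step $t$, with $U_0=0$. Her utility never exceeds her holding. For any reports, (8) therefore gives

$$U_t\le U_{t-1}+\min\{X_i^t,\ (\kappa_t-U_{t-1})^+\}=\min\big\{U_{t-1}+X_i^t,\ \max\{U_{t-1},\kappa_t\}\big\}.$$

The right-hand side is nondecreasing in $U_{t-1}$. Under truthful requests her utility equals her holding, so equality holds at every step. By induction on $t$, truthful requests maximize $U_T$. ∎
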